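# OVERESTIMATION PROBABILITIES IN CONVEX STOCHASTIC OPTIMIZATION WITH NONNEGATIVE COSTS

Claude

*Autonomous unpublished manuscript*

Convergence results for empirical optimal values bound the probability of an error from above. We bound it from below for every problem with a compact convex feasible set in $\mathbb R^n$, a nonnegative continuous convex cost with an integrable envelope, and an independent sample. Let $q_N(u)$ be the probability that the empirical optimal value exceeds $u$, and let $p_N(u)$ be the infimum of the corresponding probabilities for fixed decisions, so that $q_N\le p_N$. We prove that $q_{KN}(u)\ge p_N(u')^{K+n+o(1)}$ for every integer $K\ge1$ and all levels $u<u'$ not below the optimal value. No regularity of the tails is needed, and the exponent $K+n$ is best possible for every $K$ and $n$. Thus optimization can multiply the decay exponent of a fixed decision by at most $n+1$ for Pareto tails, by at most $2n^{1-\gamma}$ for Weibull tails of shape $\gamma<1$, and by $1$ on the exponential scale. Neither convexity nor the lower bound on the cost can be omitted.

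*Keywords:* stochastic programming, empirical estimates, convergence rate, heavy tails, Pareto distribution, large deviations, fractional Helly theorem

*Classification:* 90C15, 60F10, 52A35

## 1. INTRODUCTION

Let $\xi$ be an $s$-dimensional random vector with distribution function $F$ and support $Z_F$. Let $X\subset\mathbb R^n$, and let $g_0$ be a real function on $X\times Z_F$. We consider the one-stage problem:

Find
$$\varphi=\inf\{f(x)\mid x\in X\},\qquad f(x)=\mathrm E_F\,g_0(x,\xi).\tag{1.1}$$

An independent sample $\xi^1,\xi^2,\dots$ from $F$ gives the empirical problem:

Find
$$\varphi_N=\inf\{f_N(x)\mid x\in X\},\qquad f_N(x)=\frac1N\sum_{i=1}^Ng_0(x,\xi^i).\tag{1.2}$$

The study of the convergence rate of $\varphi_N$ begins with the following result.

**Theorem 1.1.** (Kaňková [10]) Let $X$ be compact and convex, and let $g_0$ be bounded, uniformly continuous, and Lipschitz in $x$. Then $P\{|\varphi_N-\varphi|>t\}\le C(t)\exp\{-cNt^2\}$ for $t>0$, with $c,C(t)>0$ independent of $N$.

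Exponential bounds were later obtained under exponential moments [3, 9]. Kaňková [11] turned to heavy tails. For costs Lipschitz in $\xi$ and marginal densities of order $|z|^{-\alpha-1}$, Theorem 3.3 of [11] asserts that
$$P\{N^\beta|\varphi_N-\varphi|>t\}\to0\quad\text{for }0<\beta<1/2-1/\alpha.\tag{1.3}$$
Further upper bounds under heavy tails are given in [7, 12, 16]. We ask how small the probability in (1.3) can be for a given problem.

For nonnegative costs, underestimation by a fixed amount is exponentially unlikely (see the proof of Corollary 3.5). The effect of heavy tails therefore shows in overestimation. Set
$$q_N(u)=P\{\varphi_N>u\},\qquad p_N(u)=\inf_{x\in X}P\{f_N(x)>u\}.\tag{1.4}$$
The usual bound is $q_N(u)\le p_N(u)$. It can be far from the truth, because the empirical problem chooses its decision after seeing the sample and may avoid the outliers.

We determine how much this choice can gain. Let $X$ be compact and convex, and let $g_0$ be nonnegative, continuous and convex in $x$, with an integrable envelope. Then for $\varphi\le u<u'$ and every fixed integer $K\ge1$,
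$$q_N(u)\ \ge\ p_{\lfloor N/K\rfloor}(u')^{\,K+n+o(1)}.\tag{1.5}$$
The exponent cannot be lowered for any pair $(K,n)$. The choice $K=1$ suits Pareto tails, $K$ of order $n$ suits Weibull tails, and $K\to\infty$ suits thin tails. We also prove a finite-sample version that needs no moments. Finally, if all nearly optimal decisions have tails at least of Pareto order $\alpha$, uniformly, we bound the probability in (1.3) from below by a multiple of $N^{-(n+1)(\alpha(1-\beta)-1)}$ whenever the convergence in (1.3) holds.

**Remarks.**

1. On the exponential scale, it is classical that a convex set is as hard to reach as a suitable supporting half-space (Ney [15]). The exponential case of our results is of this kind. The new content concerns slower decay, where that principle fails.

2. Large deviations caused by one or several big jumps are well understood under regular variation [6, 17]. Inequality (1.5) assumes no regularity of the tails.

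3. Lower bounds on the width of confidence intervals for $\varphi$ are given in [5], and the effect of rare observations on empirical solutions of linear problems is studied in [19]. We know of no earlier lower bound on $q_N$ that is informative under heavy tails and holds for every problem of the above class.

## 2. DEFINITIONS AND AUXILIARY ASSERTIONS

We use the following assumptions.

**B.1** $X\subset\mathbb R^n$, $n\ge1$, is nonempty, compact and convex. The function $g_0(x,z)$ is nonnegative, measurable in $z$, and continuous and convex in $x$.

**B.2** $\xi^1,\xi^2,\dots$ are independent with distribution function $F$.

**B.3** $G(z)=\max_{x\in X}g_0(x,z)$ satisfies $\mathrm E_F\,G(\xi)<\infty$.

A cost that is bounded below becomes nonnegative after a constant is added. The Lipschitz and first-moment assumptions of [11] imply B.3. We do not require uniform continuity on $X\times\mathbb R^s$, which would exclude portfolio costs, and we do not use the stability bounds of [11].

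Under B.1–B.3, $f$ is continuous and convex, and $\max_X|f_N-f|\to0$ almost surely. We refer to this as the uniform law of large numbers.

### 2.1. A Helly-type assertion for sums

The next lemma rounds a basic solution of a linear program, as in the Shapley–Folkman lemma [18].

**Lemma 2.1.** Let $X$ be as in B.1, $K\ge1$, $M\ge K+n$ and $r\in\mathbb R$. Let $h_0,\dots,h_M$ be continuous convex functions on $X$ with $h_1,\dots,h_M\ge0$. Suppose that for every $x\in X$ at least $K$ indices $j\ge1$ satisfy $h_0(x)+h_j(x)>r$. Then some set $J\subset\{1,\dots,M\}$ with $|J|=K+n$ satisfies
$$Kh_0(x)+\sum_{j\in J}h_j(x)>Kr\quad\text{for all }x\in X.$$

*Proof.* Each $h_j$ can be approximated uniformly from below by a maximum of finitely many affine functions, which for $j\ge1$ may include the zero function. By compactness, the hypothesis survives a sufficiently close approximation. So we may assume that all $h_j$ are finite and convex on $\mathbb R^n$.

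Put
$$W=\Big\{w\in[0,1]^M:\sum_jw_j=K\Big\},\qquad H(x,w)=Kh_0(x)+\sum_{j=1}^Mw_jh_j(x).$$
By hypothesis, $\min_X\max_WH>Kr$. The minimax theorem gives a saddle point $(x^*,w^*)$, and $H(x^*,w^*)>Kr$. Since $x^*$ minimizes $H(\cdot,w^*)$ on $X$, there are subgradients $a_j\in\partial h_j(x^*)$ with
$$\Big\langle Ka_0+\sum_{j=1}^Mw_j^*a_j,\ x-x^*\Big\rangle\ge0\quad\text{for }x\in X.$$

Let $w$ be a vertex maximizing $H(x^*,\cdot)$ over the polytope $\{w\in W:\sum_jw_ja_j=\sum_jw_j^*a_j\}$, which contains $w^*$. The subgradient inequality gives
$$H(x,w)\ge H(x^*,w)\ge H(x^*,w^*)>Kr\quad\text{for }x\in X.$$

The polytope is cut out of the cube by $n+1$ equations, so at most $n+1$ coordinates of $w$ lie in $(0,1)$. If there is such a coordinate, then at most $K-1$ coordinates equal $1$. In either case $w$ has at most $K+n$ nonzero coordinates. Choose $J$ containing them, and use $w_j\le1$ and $h_j\ge0$. □

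### 2.2. Random convex functions

Bounds like the following one are known in scenario optimization [1]. We include a short proof by the sampling method of Clarkson and Shor [2].

**Lemma 2.2.** Let $C_1,\dots,C_M$ be independent, identically distributed random compact convex subsets of $X$, possibly empty. Suppose that $P\{x\notin C_1\}\ge p$ for all $x\in X$. Let $E$ be the event that some $x\in X$ lies outside fewer than $K$ of these sets. Then
$$P(E)\le2^{2K+n-2}e^{-pM/4}.$$

*Proof.* For $I\subset\{1,\dots,M\}$, let $x_I$ be the point of least Euclidean norm in $X\cap\bigcap_{j\in I}C_j$, if this set is nonempty. Apply Helly's theorem to the sets $C_j$, $j\in I$, and $\{x\in X:\|x\|<\|x_I\|\}$. It gives $B\subset I$ with $|B|\le n$ and $x_B=x_I$.

Now let $I$ be a uniformly distributed random subset, independent of the sets $C_j$. Let $\nu$ be the number of $j\notin I$ with $x_I\notin C_j$, and put $\nu=\infty$ if $x_I$ does not exist. Conditioning on $I$ and on $(C_j)_{j\in I}$ gives
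$$\mathrm E\,2^{-\nu}\le\mathrm E(1-p/2)^{M-|I|}=(1-p/4)^M.$$

On $E$ there is a set $I_0$ of at least $M-K+1$ indices for which $x_{I_0}$ exists. Choose $B\subset I_0$ with $|B|\le n$ and $x_B=x_{I_0}$. With conditional probability at least $2^{-(n+K-1)}$ we have $B\subset I\subset I_0$. In that case $x_I=x_{I_0}$ and $\nu\le K-1$. Hence
$$2^{-(n+K-1)}P(E)\le P\{\nu\le K-1\}\le2^{K-1}e^{-pM/4}.\qquad\square$$

**Proposition 2.3.** Let $X$ be as in B.1 and let $h_0$ be continuous and convex on $X$. Let $(h_j,1_{A_j})$, $j\ge1$, be independent and identically distributed, where $h_j$ is a random continuous convex function on $X$ that is nonnegative whenever the event $A_j$ occurs. Suppose that
$$P\big(A_1\cap\{h_0(x)+h_1(x)>r\}\big)\ge p\quad\text{for all }x\in X.$$
Then, for every $K\ge1$ and $m=K+n$,
$$P\Big(A_1\cap\dots\cap A_m\cap\Big\{\min_{X}\Big[Kh_0+\sum_{j=1}^mh_j\Big]>Kr\Big\}\Big)\ge\Big(\frac p{25}\Big)^m.\tag{2.6}$$

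*Proof.* We may assume $p>0$. Conditioning each $h_j$ on $A_j$ replaces $p$ by $p/P(A_1)$ and divides both sides of (2.6) by $P(A_1)^m$. So we may also assume $P(A_1)=1$.

Take $M=\lceil6m/p\rceil\le7m/p$ and $C_j=\{x\in X:h_0(x)+h_j(x)\le r\}$. Lemma 2.2 gives $P(E)\le\frac14\,4^me^{-3m/2}\le\frac14$. Outside $E$, Lemma 2.1 shows that some $m$ of the functions $h_1,\dots,h_M$ satisfy the inequality in (2.6). If $q$ denotes the left side of (2.6), the union bound gives
$$\frac34\le\binom Mmq\le\Big(\frac{7e}p\Big)^mq.$$
Since $m\ge2$, we have $\frac34(7e)^{-m}\ge25^{-m}$. □

**Remark.** For $K=1$, Proposition 2.3 follows from the fractional Helly theorem [13] in Kalai's sharp form [8]. For larger $K$ it uses the convexity of the functions, and not only that of their level sets.

## 3. MAIN RESULTS

### 3.1. Comparison with fixed decisions

**Theorem 3.1.** Let B.1 and B.2 hold. For all integers $K,N\ge1$ and all real $u$,
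$$q_{(K+n)N}\Big(\frac{K}{K+n}\,u\Big)\ge\Big(\frac{p_N(u)}{25}\Big)^{K+n}.$$

*Proof.* Split the sample into $K+n$ blocks of length $N$. Apply Proposition 2.3 with $h_0=0$, $r=u$, sure events $A_j$, and $h_j$ the average of $g_0(\cdot,\xi^i)$ over the $j$-th block. □

Theorem 3.1 uses $n$ extra blocks and loses the factor $K/(K+n)$ in the level. The next theorem removes both losses asymptotically.

**Theorem 3.2.** Let B.1–B.3 hold and let $\varphi\le u<u'$. Then:

1. $\displaystyle\liminf_{N\to\infty}N^{-1}\ln q_N(u)\ge\limsup_{N\to\infty}N^{-1}\ln p_N(u')$.

2. For every integer $K\ge1$ and every $\delta>0$, all sufficiently large $N$ satisfy
$$q_N(u)\ge p_{\lfloor N/K\rfloor}(u')^{\,K+n+\delta}.\tag{3.7}$$

*Proof.* Fix a block length $d$ and let $j=\lfloor N/d\rfloor>n$. Nonnegativity gives $N\varphi_N\ge jd\,\varphi_{jd}$. By Theorem 3.1 with $K=j-n$, the right side exceeds $(j-n)du'$ with probability at least $(p_d(u')/25)^j$. For large $N$ we have $(j-n)du'>Nu$. Consequently
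$$\limsup_{N\to\infty}\frac1N\ln\frac1{q_N(u)}\ \le\ \Gamma:=\inf_{d\ge1}\frac1d\ln\frac{25}{p_d(u')}\ \le\ \liminf_{d\to\infty}\frac1d\ln\frac1{p_d(u')}.\tag{3.8}$$
This proves assertion 1.

For assertion 2, put $b=\lfloor N/K\rfloor$, $m=K+n$ and $\ell=\ln(1/p_b(u'))$. The law of large numbers at an optimal solution gives $\ell\to\infty$. Suppose that (3.7) fails along a subsequence. Along it $\ell<\infty$, so $\Gamma<\infty$. We may assume that $\ell/b\to\lambda\in[0,\infty]$.

If $\lambda>0$, then (3.8) gives $\limsup\ell^{-1}\ln(1/q_N(u))\le K\Gamma/\lambda\le K$, a contradiction. So let $\lambda=0$. In this case we show that a few large observations account for the deviation, and we move them into a short initial part of the sample.

*Step 1: large observations.* Set
$$\varepsilon=\frac{u'-u}2,\qquad\mu=\mathrm E_FG(\xi),\qquad T=\frac{\varepsilon^2}{4(\mu+\varepsilon)}\cdot\frac b\ell,$$
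so that $T\to\infty$. Call $\xi^i$ *large* if $G(\xi^i)>T$.

For fixed $x$, the variable $g_0(x,\xi)1\{G(\xi)\le T\}$ lies in $[0,T]$, has mean at most $f(x)$, and has variance at most $T\mu$. Bernstein's inequality gives
$$P\Big\{\frac1b\sum_{i\le b}g_0(x,\xi^i)1\{G(\xi^i)\le T\}>f(x)+\varepsilon\Big\}\le\exp\Big\{-\frac{b\varepsilon^2}{2T(\mu+\varepsilon)}\Big\}=e^{-2\ell}.$$

By B.3, $T\,P\{G(\xi)>T\}\to0$, and therefore $b\,P\{G(\xi)>T\}=o(\ell)$. Fix $\kappa\in(0,1)$ and put $k=\lceil\kappa\ell\rceil$. Let $A$ be the event that at most $k$ of $\xi^1,\dots,\xi^b$ are large. For large $N$,
$$P(A^c)\le\Big(\frac{e\,b\,P\{G(\xi)>T\}}k\Big)^k\le e^{-2\ell}.$$

Put $h(x)=b^{-1}\sum_{i\le b}g_0(x,\xi^i)1\{G(\xi^i)>T\}$. Since $P\{f_b(x)>u'\}\ge e^{-\ell}$, for large $N$ and every $x\in X$ we obtain
$$P\big(A\cap\{f(x)+h(x)>u+\varepsilon\}\big)\ge e^{-\ell}-2e^{-2\ell}\ge e^{-\ell}/2.$$

*Step 2: pooling.* Let $L$ be the set of indices of the large observations among $\xi^1,\dots,\xi^{mb}$. Let $D$ be the event that $|L|\le mk$ and
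$$f(x)+\frac1{Kb}\sum_{i\in L}g_0(x,\xi^i)>u+\varepsilon\quad\text{for all }x\in X.$$
Proposition 2.3, applied to $m$ blocks with $h_0=f$, gives $P(D)\ge(e^{-\ell}/50)^m$.

*Step 3: rearrangement.* Put $\theta=\varepsilon/(2\mu+2\varepsilon)$ and $a=\lfloor\theta b\rfloor$. The event $D$ is invariant under permutations of the $mb$ observations. Given $D$ and $|L|$, the set $L$ is therefore uniformly distributed among the subsets of its size. Since $k=o(b)$, for large $N$ it is contained in $\{1,\dots,a\}$ with conditional probability at least
$$\Big(\frac{a-mk}{mb}\Big)^{mk}\ge\Big(\frac\theta{2m}\Big)^{mk}.$$
Hence the event
$$D'=\Big\{\sum_{i\le a}g_0(x,\xi^i)>Kb\,\big(u+\varepsilon-f(x)\big)\ \text{ for all }x\in X\Big\}$$
has probability at least $(e^{-\ell}/50)^m(\theta/2m)^{mk}$. It depends only on $\xi^1,\dots,\xi^a$.

*Step 4: the remaining observations.* On $D'$,
$$f_N(x)>\frac{Kb}N\big(u+\varepsilon-f(x)\big)+\frac1N\sum_{a<i\le N}g_0(x,\xi^i).$$
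The right side is independent of $D'$. It converges in probability, uniformly in $x$, to $u+\varepsilon-\theta f(x)/K$, which is at least $u+\varepsilon/2$. Thus $q_N(u)\ge P(D')/2$ for large $N$, and
$$\limsup\frac1\ell\ln\frac1{q_N(u)}\le m+m\kappa\ln\frac{2m}\theta.$$
For small $\kappa$ the right side is less than $m+\delta$, a contradiction. □

**Corollary 3.3.** Let B.1–B.3 hold, let $\varphi\le u<u'$ and let $C>0$.

1. If $p_N(u')\ge N^{-C}$ for large $N$, then $q_N(u)\ge N^{-(n+1)C-o(1)}$.

2. If $0<\gamma<1$ and $p_N(u')\ge\exp\{-CN^\gamma\}$ for large $N$, then
$$q_N(u)\ge\exp\{-(c_{n,\gamma}+o(1))\,CN^\gamma\},\qquad c_{n,\gamma}=\min_{K\ge1}\frac{K+n}{K^\gamma}\le2n^{1-\gamma}.$$

*Proof.* Use (3.7) with $K=1$ and with the minimizing $K$, respectively. The choice $K=n$ gives the bound on $c_{n,\gamma}$. □

The exponent $K+n$ is optimal in Theorems 3.1 and 3.2, even for linear costs with densities bounded as in [11].

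**Theorem 3.4.** Let $n,K\ge1$ and $\alpha>1$. There is a problem satisfying B.1–B.3, with a bilinear cost and $n+1$ independent components having densities $O(z^{-\alpha-1})$, with the following property. For some $u\in(\varphi,1)$ and along a sequence of sample sizes $N\to\infty$, we have $0<p_N(1)\to0$ and
$$q_{KN}(u)+q_{(K+n)N}\Big(\frac K{K+n}\Big)=O\big(p_N(1)^{K+n}\big).$$

*Proof.* Put $m=K+n$, $\eta=1/(24mn)$ and $N_{j+1}=2^{N_j}$, where $N_1$ is a large integer. For each $j\ge1$, let $\zeta$ be uniform on $[N_j,(1+\eta)N_j]$ with probability $N_j^{-\alpha}$. With the remaining probability, let $\zeta$ be uniform on $[0,\eta]$. Its density is $O(z^{-\alpha-1})$, and $\mathrm E\zeta\le\eta$ if $N_1$ is large.

Let $\zeta_0,\dots,\zeta_n$ be independent copies of $\zeta$. Define
$$\lambda_0=1-\frac1{2K},\qquad\lambda_1=\dots=\lambda_n=\frac1{4Kn},\qquad u=1-\frac1{4K},\qquad\xi_i=\frac{\zeta_i}{\lambda_i}.$$
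Take $g_0(x,z)=\sum_{i=0}^nx_iz_i$ on the $n$-dimensional simplex $\{x\ge0:\sum_ix_i=1\}$. Then $\varphi\le2\eta<u$, and so $p_N(1)\to0$. From now on let $N=N_j$ with $j\ge2$.

Since $\sum_i\lambda_i<1$, every feasible $x$ has a coordinate $x_i>\lambda_i$. One observation with $\zeta_i\ge N$ then gives $f_N(x)>1$. Hence
$$p_N(1)\ge1-(1-N^{-\alpha})^N\ge N^{1-\alpha}/2.$$

Next let $S$ be a sum of $mN$ independent copies of $\zeta$. We claim that for $1\le k\le K$,
$$P\{S>(k-1+3\eta m)N\}=O(N^{-k(\alpha-1)}).\tag{3.9}$$
We split the summands into three groups.

- A summand above $(1+\eta)N$ occurs with probability $O(N2^{-N})$.
- The summands below $N$ are at most $2\log_2N$. By Hoeffding's inequality, their sum exceeds $2\eta mN$ with probability smaller than every power of $1/N$.
- At least $k$ summands fall in $[N,(1+\eta)N]$ with probability at most $(mN^{1-\alpha})^k$. Fewer than $k$ such summands contribute at most $(k-1+\eta m)N$.

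This proves (3.9).

Evaluate the empirical cost at the vertices of the simplex. Each of the two events in the theorem implies that, for every $i$, the first $mN$ observations of $\zeta_i$ have a sum above $Ku\lambda_iN$. We have $3\eta m=1/(8n)$, $Ku\lambda_0\ge K-3/4$, and $Ku\lambda_i\ge3/(16n)$ for $i\ge1$. So (3.9) applies with $k=K$ for $i=0$, and with $k=1$ for the other $n$ components. By independence, both events have probability $O(N^{-(K+n)(\alpha-1)})$. □

### 3.2. Convergence rate

Within our class we can say exactly when the exponential decay of Theorem 1.1 persists.

**Corollary 3.5.** Let B.1–B.3 hold. The following assertions are equivalent.

1. For every $t>0$, $P\{|\varphi_N-\varphi|>t\}$ decays exponentially in $N$.

2. For every $\tau>0$ there are $x\in X$ and $\theta>0$ with $f(x)<\varphi+\tau$ and $\mathrm E_F\exp\{\theta g_0(x,\xi)\}<\infty$.

*Proof.* By monotone convergence and compactness, $X$ is covered by finitely many closed balls $B$ such that $\min_{x\in B\cap X}g_0(x,\xi)$ has mean above $\varphi-t/2$. These minima are nonnegative, so Chernoff's bound shows that $P\{\varphi_N<\varphi-t\}$ always decays exponentially. Under assertion 2 the same is true of $q_N(\varphi+t)$, by Chernoff's bound at one decision.

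Now suppose that assertion 2 fails for some $\tau$. Put $u'=\varphi+\tau/2$ and fix $\rho>0$. For each $x\in X$ there is $d$ with
$$P\{f_d(x)>u'\}>e^{-\rho d}.$$
If $f(x)>u'$, this follows from the law of large numbers. Otherwise $g_0(x,\xi)$ has no exponential moment, so $P\{g_0(x,\xi)>du'\}>e^{-\rho d}$ for some $d$.

By Fatou's lemma, the displayed inequality persists in a neighbourhood of $x$. By independence of blocks, it also persists for multiples of $d$. A finite cover of $X$ gives $p_d(u')\ge e^{-\rho d}$ for infinitely many $d$. Since $\rho$ is arbitrary, Theorem 3.2 yields $N^{-1}\ln q_N(\varphi+\tau/4)\to0$. □

We now use the normalization of (1.3).

**Theorem 3.6.** Let B.1–B.3 hold, and let $\alpha>1$ and $\tau,C,r_0>0$. Suppose that
$$P\{g_0(x,\xi)>r\}\ge Cr^{-\alpha}\quad\text{for all }r\ge r_0\text{ and all }x\in X_\tau:=\{x\in X:f(x)\le\varphi+\tau\}.\tag{3.10}$$
Let $0\le\beta\le1-1/\alpha$ and $t>0$. If $\beta=0$, assume that $t<\tau$. If $\beta>0$, assume that $N^\beta(\varphi_N-\varphi)$ is bounded in probability. Then there is $c>0$ such that, for all large $N$,
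$$P\{N^\beta(\varphi_N-\varphi)>t\}\ge c\,N^{-(n+1)(\alpha(1-\beta)-1)}.\tag{3.11}$$
In particular, under B.1–B.3 and (3.10), $N^\beta(\varphi_N-\varphi)$ does not tend to zero in probability for any $\beta\ge1-1/\alpha$.

*Proof.* Put $m=n+1$ and $b=\lfloor N/m\rfloor$. Choose $\tau'\in(0,\tau)$, with $\tau'>t$ if $\beta=0$. For $I\subset\{1,\dots,b\}$, let $A_I$ be the event that
$$\sum_{i\in I}g_0(x,\xi^i)\ge b\varphi-\Delta b^{1-\beta}\ \text{ on }X\qquad\text{and}\qquad\sum_{i\in I}g_0(x,\xi^i)\ge b(\varphi+\tau')\ \text{ on }X\setminus X_\tau.$$
By boundedness in probability and the uniform law of large numbers, we can fix $\Delta>0$ so that $P(A_I)\ge1/2$ whenever $|I|=b-1$ and $b$ is large.

Write $A=A_{\{1,\dots,b\}}$, and write $A^{(i)}$ for the event with index $i$ omitted. Nonnegativity gives $A^{(i)}\subset A$. The convex function
$$h(x)=\sum_{i\le b}g_0(x,\xi^i)-b\varphi+\Delta b^{1-\beta}$$
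is nonnegative on $A$.

Put $R=\Lambda b^{1-\beta}$ and $\pi=CR^{-\alpha}$, where $\Lambda\ge m\Delta+n\varphi+2mt$. Since $\alpha(1-\beta)\ge1$, we can fix $\Lambda$ so large that $b\pi\le1/4$.

Fix $x\in X_\tau$. By (3.10), for large $b$, independent randomization gives events $E_i\subset\{g_0(x,\xi^i)>R\}$ of probability exactly $\pi$. Each $E_i$ depends only on $\xi^i$ and its own auxiliary variable. The $b$ events
$$E_i\cap A^{(i)}\cap\bigcap_{j\ne i}E_j^c$$
are disjoint. Each has probability at least $\pi(1/2-b\pi)\ge\pi/4$, and each implies $A\cap\{h(x)>R\}$. Hence
$$P\big(A\cap\{h(x)>R\}\big)\ge b\pi/4\quad\text{for all }x\in X_\tau.$$

Apply Proposition 2.3 on the compact convex set $X_\tau$, with $K=1$ and $h_0=0$. With probability at least $(b\pi/100)^m$, the event $A$ occurs in each of the $m$ blocks and
$$\sum_{i\le mb}g_0(x,\xi^i)>mb\varphi+(\Lambda-m\Delta)b^{1-\beta}\ge N\varphi+tN^{1-\beta}\quad\text{on }X_\tau.$$
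The last inequality uses $N\le mb+n\le2mb$. On $X\setminus X_\tau$ the same sum is at least $mb(\varphi+\tau')$, which also exceeds $N\varphi+tN^{1-\beta}$ for large $N$. This proves (3.11).

For the last assertion, convergence to zero for some $\beta\ge1-1/\alpha$ would imply it for $\beta=1-1/\alpha$. But for this value the right side of (3.11) is a positive constant. □

**Remark.** Suppose that the tail bound in (3.10) holds on all of $X$. Then $\tau$ is arbitrary, and every fixed level is exceeded with probability at least $cN^{-(n+1)(\alpha-1)}$, where $c$ depends on the level. This remains true if the empirical problem is restricted to any sample-dependent subset of $X$. In particular, it covers the empirical individual probability constraints of [11].

## 4. APPLICATION TO PORTFOLIO SELECTION

Let $\xi_0,\dots,\xi_n\ge0$ be the losses of $n+1$ assets with a common marginal distribution and mean $\bar\mu$. Consider the problem:

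Find
$$\varphi=\min\Big\{\mathrm E_F\sum_{i=0}^nx_i\xi_i\ \Big|\ x\ge0,\ \sum_{i=0}^nx_i=1\Big\}.\tag{4.12}$$

The feasible set has dimension $n$ and $\varphi=\bar\mu$. The estimate $\varphi_N$ is the smallest of the $n+1$ sample means $\bar\xi_i$.

We use two classical one-dimensional results [4, 14]. If $P\{\xi_0>r\}=r^{-\alpha}$ for $r\ge1$, where $\alpha>1$, then
$$P\{\bar\xi_0>\bar\mu+tN^{-\beta}\}\sim t^{-\alpha}N^{1-\alpha(1-\beta)}\quad\text{for }t>0,\ 0\le\beta<\min\{1/2,\,1-1/\alpha\}.\tag{4.13}$$
If $P\{\xi_0>r\}=\exp\{-r^\gamma\}$, where $0<\gamma<1$, then
$$\ln P\{\bar\xi_0>\bar\mu+t\}\sim-(Nt)^\gamma\quad\text{for }t>0.\tag{4.14}$$

**Example 4.1** (independent Pareto losses). Every portfolio has a weight of at least $1/(n+1)$, so (3.10) holds on the whole simplex. For independent components, $P\{N^\beta(\varphi_N-\varphi)>t\}$ is the $(n+1)$-th power of the probability in (4.13). Thus the order in (3.11) is attained for every $\beta$ in the range of (4.13).

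**Example 4.2** (dependent Pareto losses). Split the assets into $k$ independent groups, where $1\le k\le n+1$. Give each group $S$ the multivariate Pareto distribution of the first kind, whose bivariate case is considered in [11]:
$$P\{\xi_i>z_i,\ i\in S\}=\Big(\sum_{i\in S}z_i-|S|+1\Big)^{-\alpha},\qquad z_i\ge1.$$
Let $u>\bar\mu$. With probability at least $cN^{1-\alpha}$, some observation exceeds $Nu$ in all coordinates of a given group. This gives $q_N(u)\ge c^kN^{-k(\alpha-1)}$. Applying (4.13) to one asset from each group gives an upper bound of the same order.

So the same marginals produce each of the exponents $\alpha-1,\,2(\alpha-1),\dots,(n+1)(\alpha-1)$. By Theorem 3.6, no dependence structure produces a larger one.

**Example 4.3** (independent Weibull losses). By (4.14),
$$\ln q_N(\bar\mu+t)\sim-(n+1)(Nt)^\gamma.$$
Let $t'>t$ and $\varepsilon>0$. For any portfolio $x$, suppose that the first observation of its most heavily weighted asset exceeds $(n+1)N(t'+\varepsilon)$. If the remaining observations obey the law of large numbers, then $f_N(x)>\bar\mu+t'$. Therefore
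$$p_N(\bar\mu+t')\ge\tfrac12\exp\{-((n+1)(t'+\varepsilon)N)^\gamma\}\quad\text{for large }N.$$
Letting $t'\downarrow t$ and $\varepsilon\downarrow0$ shows that $c_{n,\gamma}$ in Corollary 3.3 cannot be replaced by a constant below $(n+1)^{1-\gamma}$. It is thus optimal up to a factor of $2$.

The last two examples show that the structural assumptions are needed, already for $n=1$.

**Example 4.4** (no convexity). Let $X=[1,k]$, and let $g_0(\cdot,z)$ interpolate linearly between the values $g_0(i,z)=z_i$, $i=1,\dots,k$. Take independent Pareto components. For $u>\bar\mu$ we have $p_N(u)\ge cN^{1-\alpha}$, whereas $q_N(u)$ has order $N^{-k(\alpha-1)}$ by (4.13). Here $k$ is arbitrary.

**Example 4.5** (no lower bound on the cost). Let $X=[0,1]$, $g_0(x,z)=xz_1+(1-x)z_2$ and $\alpha>1$. Let $\xi=j!\,v_j$ with probability proportional to $(j!)^{-\alpha}$, $j\ge1$, where $v_j=(2,-1)$ for odd $j$ and $v_j=(-1,2)$ for even $j$. Then $\xi$ has a finite mean. Fix $u'>u>\max\{\mathrm E\xi_1,\mathrm E\xi_2\}$.

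For each $x$, one of the two directions has cost at least $1/2$. For either parity and any fixed $\Lambda>0$, some $j!$ lies between $\Lambda N$ and $N^{1+o(1)}$. Take $\Lambda$ large and let the first observation be of this kind. The law of large numbers for the other observations gives $p_N(u')\ge N^{-\alpha-o(1)}$.

To bound $q_N(u)$, fix $\rho\in(1/\alpha,1)$ and an integer $k$. Call an observation large if $j!>N^\rho$. More than $k$ large observations occur with probability $O(N^{-k(\alpha\rho-1)})$. By Bernstein's inequality, the other observations sum to at most $Nu$ in both coordinates, except with probability $O(\exp\{-cN^{1-\rho}\})$.

Suppose that there are between $1$ and $k$ large observations, and let $j!$ be their greatest size. In the coordinate where $v_j$ equals $-1$, they sum to at most $-j!+2k(j-1)!$, which is negative for large $N$. So $\varphi_N\le u$ outside the two exceptional events. As $k$ is arbitrary, $q_N(u)$ decays faster than every power of $N$, and (3.7) fails for every finite exponent.

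## 5. DISCUSSION

For convex problems with nonnegative costs and an integrable envelope, fixed decisions control the overestimation probability from both sides. For $\varphi\le u<u'$,
$$p_N(u')^{n+1+o(1)}\le q_N(u)\le p_N(u).$$
This limits any improvement of the results of [11] for each individual problem of this class. Under the tail condition (3.10), the exponent $\beta$ in (1.3) cannot reach $1-1/\alpha$. Wherever the convergence in (1.3) holds, it is at best polynomial, with the exponent given in (3.11). Example 4.2 shows that marginal tails alone do not determine the true exponent.

The exponent $K+n$ is exact. We have not optimized the constant $25$, and the best Weibull constant is determined only up to a factor of $2$. The proofs use independent sampling and an objective that is linear in the probability measure. They do not cover dependent samples or the nested mean–deviation objectives of [11, Section 4].
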